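\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ins}[1]{\textsf{#1}}

\title{\LARGE \bf
Sharp Action Thresholds for the Control of Hidden Populations Using Anonymous Subsidy under Rare Mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a government that subsidizes agents from several populations with different payoff matrices, and that can condition a payment only on the action taken. The agents follow multipopulation replicator dynamics with $n$ actions. Without mutation, such a government can sustain only incentive compatible states. We show that rare mutation removes this limit, and we determine how many spare actions are needed. A rule assigns a distribution over $r\geq2$ fixed actions to each payoff matrix in a compact set, continuously and identically for strategically equivalent matrices. As the mutation rate tends to zero, all rules can be reached with vanishing error if and only if $n\geq r+1$. All rules can be maintained, with vanishing error outside a vanishing fraction of the time, if and only if $n\geq2r$. In this sense, one payoff-irrelevant binary label on the actions replaces the identification of agents. The subsidies are open-loop. They depend on the mutation rate, but not on the number, shares, or initial states of the populations. For $n\geq2r$ and rules that assign pure actions to finitely many matrices, they can be kept bounded as mutation vanishes, with an average cost bound that is independent of the number of populations and of the accuracy.
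\end{abstract}

\section{Introduction}
In a heterogeneous multiagent system, selfish agents who value the same actions differently interact through their aggregate behavior. A planner, called a government, often cares about who does what, and not only about totals. For example, it may want the drivers of the most polluting vehicles to take the train, although they are the ones who like the road best. If it can identify them, it pays them and nobody else. If it can only attach a subsidy to the train, the other drivers move first. How much control is lost when subsidies must be anonymous?

Morimoto, Kanazawa, and Ushio \cite{mku} study anonymous subsidies in multipopulation replicator dynamics, following work on taxes and subsidies for several populations \cite{iku}. They give a sufficient condition under which feedback of the aggregate stabilizes a target state. One of their hypotheses says that no exchange of actions among agents raises the total payoff. This is Rochet's incentive compatibility condition \cite{rochet}. In their model, no anonymous policy can do without it (Proposition 1 below).

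Several other approaches to the control of learning agents are known. Zino et al.\ select equilibria of two-action replicator dynamics by an adaptive gain \cite{zino}, and Maheshwari et al.\ adapt incentives toward a social optimum \cite{mahesh}. No-regret learners can be steered by payments addressed to individual players \cite{steer,yb}. Braverman et al.\ show that a seller can earn more from certain learning buyers than from any incentive compatible mechanism \cite{braverman}. Lie algebraic conditions for the controllability of replicator and related dynamics are given in \cite{raju,zdd}. Closest in aim is ensemble control, where one input steers a family of systems to a parameter-dependent target \cite{lk,abs} or stabilizes such a target \cite{bpr}. Our system has a drift and an irreversible mutation term, so that brackets alone do not decide what can be done.

In this paper, we let the agents of \cite{mku} mutate, that is, change actions by mistake, at a small rate $\epsilon>0$. The target is an arbitrary continuous assignment of behaviors to payoff matrices, taken up to strategic equivalence, which uses $r\geq2$ of the $n$ actions. We prove that, as $\epsilon\to0$, all such targets can be approximately reached exactly when $n\geq r+1$, and can be approximately maintained for almost all of the time exactly when $n\geq2r$ (Theorem 1). The positive parts use no feedback. The negative parts hold even against a government that observes the whole state. For pure assignments to finitely many matrices and $n\geq2r$, bounded subsidies suffice, and the mutation rates need only be known up to a constant factor (Theorem 2). We know of no earlier result that implements arbitrary type-dependent behavior by anonymous payments, or that identifies these thresholds.

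The construction treats the action shares of a population as registers. Subsidies rescale the registers, mutation copies one into another, and the game multiplies them by factors that depend on the payoff matrix. The government broadcasts one program, with which every population computes its own target. We borrow the linear form and the ancestral process of mutation--selection equations \cite{tm,hrwb}, the cancellation of an unknown drift by permutations, as in spin echoes \cite{hahn,vkl}, and the approximation of a function by successive small caps due to Hanin and Sellke \cite{hs}.

Section II describes the dynamics. Section III introduces the subsidy, states the obstructions, and shows which operations subsidies can perform. Section IV proves the two theorems and revisits the example of \cite{mku}.

\section{Multipopulation replicator dynamics with mutation}
A continuum of agents is divided into populations of fixed sizes. Each agent plays a two-player game against opponents drawn from all populations. We write:
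\begin{itemize}
\item $P=\{1,\ldots,m\}$, $S=\{1,\ldots,n\}$: the populations and the actions;
\item $\Delta$: the probability simplex in $\mathbb{R}^n$, with vertices $e_i$;
\item $\one$: the vector of ones;
\item $v^k>0$, $x^k\in\Delta$, $A^k=(a^k_{ij})$: the share, the state, and the payoff matrix of population $k$, where $\sum_kv^k=1$;
\item $y=\sum_{k\in P}v^kx^k$: the output;
\item $\|\cdot\|$: the $\ell^1$ norm;
\item $\osc\xi=\max_i\xi_i-\min_i\xi_i$; and
\item $\rho(w,w')=\osc(\log w-\log w')$: Hilbert's projective distance between positive vectors \cite{birkhoff}.
\end{itemize}
The word \emph{distance} always refers to $\rho$, and the \emph{spread} of $w$ is $\rho(w,\one)$. Since $e^{\rho(w,w')}$ is the least ratio $b/a$ with $aw'\leq w\leq bw'$ and $a>0$, we have three elementary facts.
\begin{itemize}
\item[(H1)] A nonnegative matrix without a zero row does not increase $\rho$.
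\item[(H2)] A $\rho$-ball is closed under positive linear combinations.
\item[(H3)] $\|x-x'\|\leq e^{\rho(x,x')}-1$ for positive $x,x'\in\Delta$.
\end{itemize}

Agents imitate successful members of their own population. They also switch to each other action at rate $\epsilon\geq0$. This gives the usual perturbed replicator dynamics \cite{gbs,bba},
\begin{equation}
\dot x^k_i=\{(A^ky)_i-x^k\cdot A^ky\}x^k_i+\epsilon(1-nx^k_i).
\label{eq:free}
\end{equation}
The model of \cite{mku} is the case $\epsilon=0$. Adding a constant to each column of $A^k$, which is called a \emph{local shift} in \cite{mku}, does not change Eq.~\eqref{eq:free}. Thus, a matrix $A$ matters only through
\[
\theta(A)=(a_{ij}-a_{nj})_{i<n,\,j\leq n}.
\]

For $\Gamma\geq1$, we say that mutation is \emph{$\Gamma$-uncertain} if the last term of Eq.~\eqref{eq:free} is replaced by $\sum_{j\neq i}(\mu^k_{ij}x^k_j-\mu^k_{ji}x^k_i)$, where the $\mu^k_{ij}(t)\in[\epsilon/\Gamma,\Gamma\epsilon]$ are arbitrary measurable functions. This variant is used only where it is named.

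\section{The introduction of anonymous subsidy}
At time $t$, the government pays $s_i(t)$ to every agent who uses action $i$. The dynamics becomes
\begin{equation}
\dot x^k_i=\{(A^ky+s)_i-x^k\cdot(A^ky+s)\}x^k_i+\epsilon(1-nx^k_i).
\label{eq:ctrl}
\end{equation}
A \emph{subsidy} is any locally integrable $s:[0,\infty)\to\mathbb{R}^n$. This includes taxes, and the payments generated by any feedback law along a global solution, such as $s_i=dy_i^*/y_i$ in \cite{mku}. A \emph{schedule} is a nonnegative, piecewise constant subsidy that is fixed in advance. Its cost per agent, $y\cdot s$, is at most $\max_is_i$.

Along a solution of Eq.~\eqref{eq:ctrl}, we have $x^k=w^k/\|w^k\|$, where
\begin{equation}
\dot w^k_i=(A^ky+s)_iw^k_i+\epsilon\sum_{j\neq i}w^k_j,
\label{eq:lin}
\end{equation}
and $w^k(0)$ is a positive multiple of $x^k(0)$. This follows by differentiating the quotient. We identify vectors that differ by a positive factor.

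We first record the limit that has to be overcome. A target $x^*\in\Delta^m$ with output $y^*$ is \emph{incentive compatible} if
\begin{equation}
\sum_{k\in P}v^k(x^{k*}-x^k)\cdot A^ky^*\geq0
\label{eq:ic}
\end{equation}
for all $x\in\Delta^m$ with output $y^*$. This is the hypothesis $F_1\geq0$ in Theorem 1 of \cite{mku}.

\begin{proposition}
Suppose that $x^*$ is not incentive compatible, and let $E(t)=\max_k\|x^k(t)-x^{k*}\|$. There is $\eta>0$ such that, for every subsidy and every interior initial state:
\begin{itemize}
\item[(i)] if $0\leq\epsilon\leq\eta$, then $E(t)>\eta$ at arbitrarily large times;
\item[(ii)] if $\epsilon=0$, then $\{t:E(t)>\eta\}$ has upper density at least $\eta$.
\end{itemize}
\end{proposition}

The proof is in Appendix A-1. To go beyond Eq.~\eqref{eq:ic}, we therefore need both mutation and occasional departures from the target. This leads to the following definitions.

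Let $\mathcal A$ be a compact set of $n\times n$ matrices. A \emph{rule} is a continuous map $F:\mathcal A\to\Delta$ such that $F(A)$ depends only on $\theta(A)$. It is an \emph{$r$-action rule} if $F_i\equiv0$ for $i>r$, and it is \emph{pure} if all its values are vertices. A \emph{system over $\mathcal A$} is any choice of $m$, of shares $v^k$, of matrices $A^k\in\mathcal A$, and of $x(0)\in\Delta^m$. Its error is
\[
E(t)=\max_{k\in P}\|x^k(t)-F(A^k)\|.
\]
If no two of $A^1,\ldots,A^m$ differ by a local shift, then every target $x^*$ defines a rule on this finite set.

We call $F$ \emph{reachable} if, for each $\eta>0$ and all sufficiently small $\epsilon>0$, there are a schedule and a time $T$ such that $E(T)\leq\eta$ for all systems over $\mathcal A$. We call $F$ \emph{maintainable} if, for each $\eta>0$ and all sufficiently small $\epsilon>0$, there is a periodic schedule under which all systems over $\mathcal A$ have $E(t)\leq\eta$ outside a fraction at most $\eta$ of every period.

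The next two propositions show that spare actions are necessary. In both, the subsidy may be chosen with full knowledge of the system.

\begin{proposition}
Let $m=n\geq2$, $A^k=-e_k\one^{\top}$, and $x^k(0)=\one/n$. For all $\epsilon\geq0$, all subsidies, and all $t\geq0$,
\[
\max_k\|x^k(t)-e_k\|>1/\sqrt n.
\]
\end{proposition}

\begin{proposition}
Let $2\leq r\leq n<2r$ and $\delta=1/(20r^22^n)$. There are an $r$-action rule on a finite set $\mathcal A$ and $\eta>0$ with the following property. Take a system with one population for each matrix in $\mathcal A$ and an interior initial state. For all $\epsilon\geq0$ and all subsidies, $\{t:E(t)>\eta\}$ has measure greater than $\delta$ in every interval of length one.
\end{proposition}

These are proved in Appendices A-2 and A-3.

We turn to what subsidies can do. Let $R>0$ be an upper bound on $|a_{ij}-a_{i'j}|$ over $\mathcal A$. After local shifts, all payoffs lie in $[0,R]$. We call the entries of $w$ \emph{registers}, and define five \emph{instructions} acting on a population with matrix $A$:
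\begin{itemize}
\item $\ins{scale}(\xi)$: $w_i\leftarrow e^{\xi_i}w_i$ for all $i$, of size $\osc\xi$;
\item $\ins{add}(j\to i)$, $j\neq i$: $w_i\leftarrow w_i+w_j$, of size $\log2$;
\item $\ins{copy}(j\to i)$, $j\neq i$: $w_i\leftarrow w_j$, of size $0$;
\item $\ins{test}(j,\tau)$: $w_i\leftarrow e^{\tau a_{ij}}w_i$ for all $i$, of size $R\tau$; and
\item $\ins{idle}(\tau)$: $w_i\leftarrow e^{(AY)_i}w_i$ for all $i$, of size $R\tau$.
\end{itemize}
Here $\tau\geq0$, and $Y$ is the integral of the actual output over the $\tau$ time units of the instruction. No instruction increases distances, by (H1). An instruction increases the spread by at most its size. A \emph{program} is a finite sequence of instructions.

\begin{lemma}
Let $\epsilon>0$ be small, $\Lambda=\log(1/\epsilon)$, and $1/\Lambda\leq h\leq\Lambda/(20R)$. Each instruction of size at most $\Lambda/20$ has a schedule, depending only on the instruction, $\epsilon$, and $h$, with the following properties.
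\begin{itemize}
\item[(a)] For $\ins{idle}(\tau)$, nothing is paid for a time $\tau$. The other schedules last at most $2h$, or $\tau+2h$ for \ins{test}, and satisfy $\max_is_i\leq4\Lambda/h$ and $\int\max_is_i\,dt\leq5\Lambda$.
\item[(b)] If all populations start with spread at most $\Lambda/20$, each ends within distance $2Rh+o(1)$ of the result of the instruction.
\item[(c)] The \emph{reset}, which consists of $\ins{add}(j\to1)$ for all $j>1$ followed by $\ins{copy}(1\to i)$ for all $i>1$, takes every state in $\Delta$ to within distance $3nRh+o(1)$ of $\one$.
\end{itemize}
The terms $o(1)$ tend to zero with $\epsilon$ at a rate that depends only on $n$ and $R$. Under $\Gamma$-uncertain mutation with $\Gamma$ fixed, the same schedules satisfy (b) and (c) with $O(1)$ in place of $o(1)$.
\end{lemma}

The proof is in Appendix A-4. Suppose that we reset and then execute $Q$ instructions of size at most $\Lambda/20$, where $Q$ is independent of $\epsilon$. The \emph{ideal run} starts from $\one$ and applies the instructions exactly. By (H1) and induction, the actual states are within distance
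\begin{equation}
(2Q+3n)Rh+o(1)
\label{eq:err}
\end{equation}
of the ideal ones, after each instruction and throughout each \ins{idle}. This holds as long as the bound \eqref{eq:err} is at most $\Lambda/100$ and the ideal spreads are at most $\Lambda/25$.

For a program that does not depend on $\epsilon$, we take $h=1/\Lambda$. Then these conditions hold for small $\epsilon$, the error tends to zero uniformly over all systems, and the duration tends to the sum of the parameters $\tau$.

\begin{lemma}
Let $p\leq q<n$, and let $\ell$ be an affine function of $\theta(A)$. There is a program of \ins{copy}, \ins{test}, and \ins{scale} instructions that acts on the first $q$ registers, up to a common factor, by multiplying register $p$ by $e^{\ell}$. Replacing $\ell$ by $t\ell$ with $t>0$ keeps its length and multiplies all its sizes by $t$.
\end{lemma}

\begin{lemma}
Let $2\leq r<n$, let $F$ be an $r$-action rule, and let $\eta>0$. There is a program without \ins{idle} such that, for every $A\in\mathcal A$, the first $r$ registers $c$ at the end of the ideal run satisfy $\|c/\|c\|-F(A)\|\leq\eta$.
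\end{lemma}

These lemmas are proved in Appendices A-5 and A-6. Here and below, vectors in $\mathbb{R}^r$ are padded with zeros when they are compared with vectors in $\mathbb{R}^n$.

\section{Global implementation}

\subsection{Implementation conditions}
\begin{theorem}
Let $2\leq r\leq n$.
\begin{itemize}
\item[(i)] All $r$-action rules are reachable if and only if $n\geq r+1$.
\item[(ii)] All $r$-action rules are maintainable if and only if $n\geq2r$.
\end{itemize}
\end{theorem}
({\it Proof of Theorem 1})

Necessity in (i) follows from Proposition 2. Necessity in (ii) follows from Proposition 3, with a tolerance smaller than both $\eta$ and $\delta$ there.

For sufficiency, fix $\eta>0$ and take the program of Lemma 3 with accuracy $\eta/4$. We call the first $r$ registers the \emph{data}.

First, let $n\geq r+1$. After this program, copy register 1 to all registers above $r$, and scale those by $\sigma=\eta/(8n)$. The normalized ideal state is then within $\eta/4+2n\sigma=\eta/2$ of $F(A)$ in norm. The program is independent of $\epsilon$, so Eq.~\eqref{eq:err} and (H3) prove (i).

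Next, let $n\geq2r$. Left alone, the data would drift at a rate that depends on the population. We keep a small copy of the data in the spare actions, and rotate it so that the drift cancels. For $i,p\in\{1,\ldots,r\}$, put
\[
\pi_p(i)=r+1+((i+p)\bmod r).
\]
Given $\sigma\in(0,1)$ and $\tau>0$, \emph{round $p$} is the following program:
\begin{enumerate}
\item $\ins{copy}(i\to\pi_p(i))$ for $i\leq r$, and $\ins{copy}(1\to a)$ for $a>2r$;
\item scale all registers above $r$ by $\sigma$;
\item $\ins{idle}(\tau)$;
\item $\ins{copy}(\pi_p(i)\to i)$ for $i\leq r$.
\end{enumerate}
A \emph{cycle} consists of rounds $1,\ldots,r$. Let $Y_p$ be the integral of $y$ over step 3 of round $p$. In the ideal run, this round multiplies the $i$-th datum by $\sigma\exp((AY_p)_{\pi_p(i)})$. Let $c$ be the data at the start of a cycle. The ideal run has two properties.
\begin{itemize}
\item[(A)] During each \ins{idle} of the cycle, the data are within distance $rR\tau$ of $c$, and every other register is at most $\sigma e^{R\tau}$ times the largest datum.
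\item[(B)] If $\|y(t)-\bar y\|\leq\nu$ during each \ins{idle} of the cycle, for one fixed $\bar y$, then the data at the end of the cycle are within distance $2rR\tau\nu$ of $c$.
\end{itemize}
Property (A) holds because the payoffs lie in $[0,R]$. For (B), note that $p\mapsto\pi_p(i)$ runs through $r+1,\ldots,2r$. Hence
\[
\Bigl|\sum_{p=1}^r(AY_p)_{\pi_p(i)}-\tau\sum_{a=r+1}^{2r}(A\bar y)_a\Bigr|\leq rR\tau\nu,
\]
and the second sum does not depend on $i$.

Let $T_0$ be the sum of the test times in the program of Lemma 3, and let $T_1=(T_0+1)/\eta$. One period consists of the reset, that program, and $N$ cycles with $\tau=T_1/(rN)$. Put
\[
\nu_0=e^{rR\tau}-1+2n\sigma e^{R\tau}.
\]
Choose $N$ large and $\sigma$ small, so that
\[
e^{4RT_1\nu_0}-1+2\nu_0\leq\eta/2.
\]
The resulting program is independent of $\epsilon$.

Let $\epsilon$ be small. By (A), (H3), and Eq.~\eqref{eq:err}, during each \ins{idle} of a cycle every actual state $x^k(t)$ is within $2\nu_0$ in norm of its normalized ideal data $c^k/\|c^k\|$. Thus, (B) applies with $\bar y=\sum_kv^kc^k/\|c^k\|$ and $\nu=2\nu_0$. Over all $N$ cycles, the data at the starts of the cycles move by a distance at most $4RT_1\nu_0$. Therefore, during every \ins{idle},
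\[
E(t)\leq\eta/4+(e^{4RT_1\nu_0}-1)+2\nu_0\leq\eta.
\]
The \ins{idle} instructions last $T_1$ in total, and the rest of the period lasts $T_0+o(1)\leq\eta T_1$. Since the reset works from every state, the same bounds hold in every period. \hfill$\Box$

The threshold $2r$ is met whenever the government can offer two versions of each action, for example with and without a registration that has no other effect.

\begin{corollary}
In a game with $r\geq2$ actions, split each action into two labeled copies, so that each payoff matrix $A$ becomes $\left(\begin{smallmatrix}A&A\\A&A\end{smallmatrix}\right)$ and Eq.~\eqref{eq:ctrl} holds for the $2r$ labeled actions. Then every rule of the original game, placed on the first copies, is maintainable.
\end{corollary}

This follows from Theorem 1(ii), because two split matrices differ by a local shift exactly when the original ones do.

The payments in the proof of Theorem 1 grow as $\epsilon\to0$. For pure rules on finite sets, we can avoid this by running the program more slowly.

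\begin{theorem}
Let $r\geq2$ and $n\geq2r$, let $F$ be a pure $r$-action rule on a finite set $\mathcal A$, and let $\eta>0$ and $\Gamma\geq1$. For all sufficiently small $\epsilon>0$, there is a periodic schedule such that:
\begin{itemize}
\item[(i)] for all systems over $\mathcal A$ and all $\Gamma$-uncertain mutation rates, $E(t)\leq\eta$ outside a fraction at most $\eta$ of every period;
\item[(ii)] the time average of $\max_is_i$ is at most $3000\,nrR$; and
\item[(iii)] $\sup_t\max_is_i(t)$ has a bound independent of $\epsilon$.
\end{itemize}
\end{theorem}
({\it Proof of Theorem 2})

Put $\beta=\Lambda/100$. All $O(\cdot)$ terms refer to $\epsilon\to0$ and are uniform over systems and mutation rates.

First, we write the data while keeping the spread small. Since $r+1<n$, Lemma 2 applies with $q=r+1$. Copy register $i\leq r$ to register $r+1$, multiply the latter by $e^{\Lambda\ell}$, and add it to register $i$. Up to a common factor, this multiplies the datum $c_i$ by
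\[
1+e^{\Lambda\ell}=e^{\Lambda\ell_++O(1)},\qquad\ell_+=\max\{\ell,0\}.
\]
Doing this to all data other than $c_i$ amounts to dividing $c_i$ by the same factor.

Every function on the finite set $\theta(\mathcal A)$ is a finite sum of terms $\pm\ell_+$ with $\ell$ affine. To see this, project the set injectively onto a line and interpolate piecewise linearly. Represent each $F_i/100$ in this way, and divide all the functions $\ell$ by an integer $N_0$. We obtain a program that multiplies each $c_i$ by $\exp(\beta F_i(A)/N_0+O(1))$. By Lemma 2, we can fix $N_0$ so that its total size is at most $\beta+O(1)$. Append copies of register 1 to all registers above $r$, and run the program $N_0$ times after a reset. The ideal spreads stay below $2\beta+O(1)$. At the end, up to a common factor,
\begin{equation}
c_i=e^{\beta F_i(A)+O(1)},\qquad i\leq r.
\label{eq:data}
\end{equation}
The number of instructions is independent of $\epsilon$. For some constant $C$, the test times add up to at most $C\Lambda$, and the integral of $\max_is_i$ so far is at most $C\Lambda$.

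Next, append $N$ cycles with
\[
\sigma=e^{-\beta},\qquad\tau=\beta/(4rR).
\]
Let $Q$ be the total number of instructions, and define $h$ by $(2Q+3n)Rh=\beta/8$. This $h$ is a fixed multiple of $\Lambda$ and is admissible in Lemma 1. The bound \eqref{eq:err}, with $O(1)$ in place of $o(1)$, is at most $\beta/4$ for small $\epsilon$.

Suppose that Eq.~\eqref{eq:data} holds at the start of a cycle. Step 1 of each round overwrites all registers above $r$ with data, so the ideal spreads during the cycle are at most $9\beta/4+O(1)<\Lambda/25$. Thus, the error bound applies. By (A), during each \ins{idle} the register of the assigned action exceeds every other register by a factor of at least $e^{3\beta/4+O(1)}$ in the ideal run, and hence $e^{\beta/2+O(1)}$ in the actual one. Therefore,
\[
E(t)=O(e^{-\beta/2}).
\]
Now apply (B) with $\bar y=\sum_kv^kF(A^k)$. The cycle moves the data by a distance $O(\Lambda e^{-\beta/2})=o(1)$. So Eq.~\eqref{eq:data} holds at the start of the next cycle, and by induction at the start of all $N$ cycles.

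The \ins{idle} instructions last $Nr\tau=N\Lambda/(400R)$ in total. The rest of the period lasts at most $C\Lambda+\Lambda/(800R)$. This proves (i) if $N$ is fixed large enough. A round has $n+1$ instructions other than \ins{idle}. By Lemma 1(a), the average of $\max_is_i$ is therefore at most
\[
\frac{C\Lambda+5(n+1)rN\Lambda}{N\Lambda/(400R)}
=2000(n+1)rR+\frac{400CR}{N}.
\]
Since $n\geq4$, this proves (ii) for large $N$. Finally, $4\Lambda/h$ is independent of $\epsilon$, which proves (iii). \hfill$\Box$

The bound in (ii) depends neither on the number of matrices nor on $\eta$. The bound in (iii) and the required smallness of $\epsilon$ may depend on $F$ and $\eta$. The rule in Proposition 3 is not pure, so we do not claim that $n\geq2r$ is necessary for pure rules.

\subsection{Example}
Take the system used in \cite{mku}, with shares $(0.2,0.3,0.5)$ and
\[
A^1=\begin{bmatrix}2&1\\3&4\end{bmatrix},\quad
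A^2=\begin{bmatrix}3&1\\2&4\end{bmatrix},\quad
A^3=\begin{bmatrix}3&4\\1&2\end{bmatrix}.
\]
Let the target assign action 1 to populations 1 and 3, and action 2 to population 2. At $y^*=(0.7,0.3)$, the advantage of action 1 is $-1.6$ for population 1 and $-0.2$ for population 2. An exchange of actions between these populations raises the total payoff, so Eq.~\eqref{eq:ic} fails. By Proposition 1, no anonymous policy sustains the target when $\epsilon=0$, whatever its budget.

Now label the actions as in Corollary 1. The quantity $z=a_{11}-a_{21}-1$ equals $-2$, $0$, and $1$ in the three populations. Start from data $(1,1)$. Multiply $c_1$ by $e^{24z}$, add $c_2$ to $c_1$, and multiply $c_1$ by $e^{-12z-6}$. Lemma 2 supplies both multiplications, and the result is
\[
c_1/c_2=2e^{-6}\cosh(12z).
\]
These odds exceed $400$ in populations 1 and 3, and are below $0.005$ in population 2. The cycles then store the data in actions 3 and 4, in alternating order. For suitable $N$ and $\sigma$ and small $\epsilon$, more than $99\%$ of each population use the assigned action during more than $99\%$ of the time.

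\section{Conclusion}
Under rare mutation, anonymous subsidies are not confined to incentive compatible states. All $r$-action rules are reachable exactly when there is at least one spare action, and maintainable exactly when there are at least $r$. In the latter case, pure rules on finite sets need only a bounded budget.

The following questions remain open:
\begin{itemize}
\item the least $n$ for which all pure $r$-action rules are maintainable;
\item whether all rules can be maintained at bounded average cost when $n\geq2r$;
\item the best accuracy at a given mutation rate, or with finitely many agents, since our construction stores information in very small shares; and
\item the corresponding thresholds for other learning dynamics.
\end{itemize}

\section*{Appendix A-1 : Proof of Proposition 1}
Let $\bar x$ have output $y^*$, and let the left side of Eq.~\eqref{eq:ic} equal $-\gamma<0$ at $\bar x$. Put $d^k=x^{k*}-\bar x^k$ and
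\[
V=\sum_kv^k\sum_id^k_i\log x^k_i.
\]
Since $d^k\cdot\one=0$ and $\sum_kv^kd^k=0$, the average payoffs and the subsidy cancel in $\dot V$. Hence, for some constant $C\geq0$,
\begin{align*}
\dot V&=\sum_kv^kd^k\cdot A^ky+\epsilon\sum_{k,i}v^kd^k_i/x^k_i\\
&\leq-\gamma+CE(t)+\epsilon\sum_{k,i}v^kx^{k*}_i/x^k_i.
\end{align*}
Choose $\eta$ below half the least positive entry of $x^*$, and with $(3C+2n)\eta\leq\gamma/2$. Whenever $E(t)\leq\eta$, we have $x^k_i\geq x^{k*}_i/2$. At such times, the last term above is at most $2n\epsilon$, and $V\geq-\log(2n)$.

If (i) fails, then $\dot V\leq-\gamma/2$ eventually. If (ii) fails, then the time average of $E\leq2$ is eventually at most $3\eta$. In both cases $V\to-\infty$, while $E(t)\leq\eta$ at arbitrarily large times. This is a contradiction. \hfill$\Box$

\section*{Appendix A-2 : Proof of Proposition 2}
We use a cancellation like the one behind the determinant formula of Karlin and McGregor \cite{km}. Take $w^k(0)=\one$ and put
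\[
W=\prod_jw^j_j,\qquad W_{kl}=w^k_lw^l_k\prod_{j\neq k,l}w^j_j.
\]
Let $g=\sum_is_i-n$ and
\[
B_{kl}=(w^k_lw^l_l+w^k_kw^l_k)\prod_{j\neq k,l}w^j_j.
\]
Equation \eqref{eq:lin} gives
\[
\dot W=gW+\epsilon\sum_{k<l}B_{kl},\qquad
\dot W_{kl}\geq(g+2)W_{kl}+\epsilon B_{kl}.
\]
In the inequality, we kept only the mutation terms $\epsilon w^k_k$ of $\dot w^k_l$ and $\epsilon w^l_l$ of $\dot w^l_k$. Thus, $Z=\sum_{k<l}W_{kl}-W$ satisfies $\dot Z\geq gZ$ and $Z(0)=\binom n2-1\geq0$. Hence $Z\geq0$ at all times, that is,
\[
\sum_{k<l}\frac{x^k_l}{x^k_k}\,\frac{x^l_k}{x^l_l}\geq1.
\]
If $\|x^k-e_k\|\leq1/\sqrt n$ for all $k$, then $\sum_{l\neq k}x^k_l/x^k_k\leq1/\sqrt n$ for all $k$. The left side is then at most $1/2$, a contradiction. \hfill$\Box$

\section*{Appendix A-3 : Proof of Proposition 3}
We show that the ancestors of the users of the $r$ target actions must spend most of their time in spare actions, and must do so without meeting.

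\emph{The rule.} Choose an integer $J\geq1/\delta$ with
\[
4r^2Je^{-2(J-1)\delta^2}\leq1/4.
\]
Put $p=1/(2n^J)$, $\chi=n^{rJ^2}$, $N=2r\chi$, and $M=\max\{4,\log(1/p)\}/\delta$. A \emph{type} is a point $b\in\{M,2M,\ldots,NM\}^r$. Against every opponent, type $b$ earns $b_i$ from action $i\leq r$, and $0$ from the other actions. Define
\[
F_i(b)=e^{-3b_i}\Big/\sum_{j\leq r}e^{-3b_j},\qquad i\leq r.
\]
This depends only on payoff differences, so it is a rule. Choose $\eta$ so small that $E(t)\leq\eta$ implies
\begin{equation}
|\log(x^b_i(t)/F_i(b))|\leq1\quad\text{for all $b$ and }i\leq r.
\label{eq:good}
\end{equation}
Suppose that the claim fails on some unit interval, which we translate to $[0,1]$. Then $G=\{t\in[0,1]:E(t)\leq\eta\}$ has measure at least $1-\delta$.

\emph{Ancestral paths.} For a piecewise constant path $X$ in $S$, let $\tau_l(t)$ be the time that it spends at $l$ during $[0,t]$. Iterating the variation of constants formula in Eq.~\eqref{eq:lin} gives
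\[
w^b_i(t)=\int w^b_{X(0)}(0)\,e^{\sum_{l\leq r}b_l\tau_l(t)}\,d\nu_{i,t}(X).
\]
The integral is over paths on $[0,t]$ that end at $i$. On paths with $q$ jumps, $\nu_{i,t}$ has density $\epsilon^q\exp(\int_0^ts_{X(u)}(u)\,du)$ with respect to the jump times, where $\epsilon^0=1$. It does not depend on $b$. Dividing the integrand by $w^b_i(t)$ defines a probability measure $\mathbb P^b_{i,t}$. The weights are multiplicative in time. Hence, given $X(t')=a$, the restriction of $X$ to $[0,t']$ has law $\mathbb P^b_{a,t'}$.

\emph{Sampling.} Draw $U_1,\ldots,U_J$ independently and uniformly from $G$. Call a path on $[0,t]$ \emph{well sampled} if, for all $t'\leq t$ and $l\leq r$,
\[
\bigl|\tau_l(t')-J^{-1}\#\{q:U_q\leq t',\ X(U_q)=l\}\bigr|\leq3\delta.
\]
We use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}: the empirical distribution function of $K$ independent, identically distributed real variables differs somewhere from the true one by more than $\delta$ with probability at most $2e^{-2K\delta^2}$.

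Fix $U_j$, a path on $[0,U_j]$, and $l$. For each $q\neq j$, take the variable that equals $U_q$ if $U_q\leq U_j$ and $X(U_q)=l$, and equals $2$ otherwise. Its distribution function on $[0,U_j]$ is within $\delta$ of $\tau_l$. Including the sample $U_j$ changes the empirical frequency by at most $1/J\leq\delta$. So the path fails to be well sampled with probability at most $2re^{-2(J-1)\delta^2}$.

Call $b$ \emph{regular} if, for all $i\leq r$ and $j\leq J$, the well sampled paths have $\mathbb P^b_{i,U_j}$-probability at least $1/2$. By Fubini's theorem, Markov's inequality, and the choice of $J$, each type is regular with probability at least $3/4$. Fix a sample of distinct positive times for which at least $3/4$ of the types are regular. Order it as $t_1<\cdots<t_J$, and put $t_0=0$.

\emph{Types with the same ancestry.} Let $b$ be regular. For each $i\leq r$ and $1\leq j\leq J$, choose a word $\omega^{i,j}=(\omega_0,\ldots,\omega_j)$ with $\omega_j=i$ such that
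\[
\mathbb P^b_{i,t_j}\bigl(X\text{ well sampled},\ X(t_q)=\omega_q\text{ for all }q\leq j\bigr)\geq p.
\]
This is possible because there are at most $n^J$ candidates. Call this family of words the \emph{color} of $b$. There are at most $\chi$ colors.

On a line of types in direction $l$, at most $\chi$ regular types have no other type of the same color on that line. Over all lines and directions, this excludes at most $r\chi N^{r-1}=N^r/2$ types. Hence some regular type $b$ has, for every $l\leq r$, a partner $b+\mu e_l$ of the same color with $|\mu|\geq M$. We fix this $b$ and its words.

\emph{Comparison with a partner.} Fix $l\leq r$ and the partner $b'=b+\mu e_l$. Define
\[
\lambda_a(t)=\mu^{-1}\log\bigl(w^{b'}_a(t)/w^b_a(t)\bigr),\qquad a\in S.
\]
By Eq.~\eqref{eq:good} and $4/M\leq\delta$, for $q\geq1$ and $k\leq r$ with $k\neq l$,
\begin{equation}
|\lambda_k(t_q)-\lambda_l(t_q)-3|\leq\delta.
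\label{eq:gap}
\end{equation}
Let $f(\omega,q)$ be $1/J$ times the number of letters $l$ among $\omega_1,\ldots,\omega_q$. We claim that, for every word $\omega=\omega^{i,j}$ and $q\leq j$,
\begin{equation}
|\lambda_{\omega_q}(t_q)-\lambda_{\omega_0}(0)-f(\omega,q)|\leq4\delta.
\label{eq:label}
\end{equation}
Put $a=\omega_q$. Conditioning on $X(t_q)=a$ shows that the event
\[
\{X(0)=\omega_0,\ |\tau_l(t_q)-f(\omega,q)|\leq3\delta\}
\]
has probability at least $p$ under both $\mathbb P^b_{a,t_q}$ and $\mathbb P^{b'}_{a,t_q}$. The density of the second measure with respect to the first is
\[
\exp\bigl(\mu\{\lambda_{X(0)}(0)+\tau_l(t_q)-\lambda_a(t_q)\}\bigr).
\]
Suppose that Eq.~\eqref{eq:label} fails. Since $|\mu|\delta\geq\log(1/p)$, the density exceeds $1/p$ on the whole event, or is below $p$ on the whole event. One of the two probabilities then exceeds one. This proves the claim.

\emph{The words avoid action $l$.} For $a\in S$, let $L_a\in[0,1]$ be the largest value of $f(\omega^{i,j},j)$ over the words that start at $a$, or $0$ if there is none. Put
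\[
I_a=[\lambda_a(0),\lambda_a(0)+L_a].
\]
Suppose that $L_a>0$. Every point of $I_a$ is within $1/J$ of $\lambda_a(0)+f(\omega,q)$ for some word $\omega$ starting at $a$ and some $q\geq1$ with $\omega_q=l$. By Eq.~\eqref{eq:label}, it is within $5\delta$ of $\lambda_l(t_q)$. Take $k\leq r$ with $k\neq l$. By Eq.~\eqref{eq:gap}, the translate of the point by $3$ is within $6\delta$ of $\lambda_k(t_q)$. By Eq.~\eqref{eq:label} for $\omega^{k,q}$, this translate is within $10\delta$ of some $I_{a'}$. Since $L_{a'}\leq1$, we have $\lambda_{a'}(0)>\lambda_a(0)$. Comparing lengths gives
\[
L_a\leq\sum_{a':\,\lambda_{a'}(0)>\lambda_a(0)}(L_{a'}+20\delta),
\]
which also holds if $L_a=0$. List the actions in decreasing order of $\lambda_a(0)$. By induction, the $q$-th one has $L_a+20\delta\leq20\delta\,2^{q-1}$. Therefore,
\[
L_a\leq10\cdot2^n\delta=1/(2r^2).
\]
Thus, every word has at most $J/(2r^2)$ letters $l$ after position $0$. The words are the same for all directions, so this holds for every $l\leq r$.

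\emph{Contradiction.} In positions $1,\ldots,J$, the words $\omega^{1,J},\ldots,\omega^{r,J}$ contain at most $J/2$ letters from $\{1,\ldots,r\}$ altogether. So, at some position $q$, all $r$ words have letters above $r$. Since $n-r<r$, two of them, say $\omega^{k,J}$ and $\omega^{l,J}$, have the same letter $a$ there. Use the partner in direction $l$. By Eq.~\eqref{eq:label}, both $\lambda_k(t_J)-\lambda_a(t_q)$ and $\lambda_l(t_J)-\lambda_a(t_q)$ lie in $[-8\delta,1+8\delta]$. Hence
\[
|\lambda_k(t_J)-\lambda_l(t_J)|\leq1+16\delta<3-\delta,
\]
which contradicts Eq.~\eqref{eq:gap}. \hfill$\Box$

\section*{Appendix A-4 : Proof of Lemma 1}
Let $\Phi$ be the transition matrix of Eq.~\eqref{eq:lin} with the payoffs set to zero. The off-diagonal coefficients are nonnegative and the payoffs lie in $[0,R]$. Hence, over a time $t$, the true transition matrix lies entrywise between $\Phi$ and $e^{Rt}\Phi$. Ignoring the payoffs thus costs a distance at most $Rt$.

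Without payoffs, put $\zeta=\int s\,dt$ and $\tilde w_i=e^{-\zeta_i}w_i$. Then
\begin{equation}
\dot{\tilde w}_i=\epsilon\sum_{j\neq i}e^{\zeta_j-\zeta_i}\tilde w_j.
\label{eq:gauge}
\end{equation}
Every continuous piecewise linear $\zeta$ with $\zeta(0)=0$ is produced, modulo $\one$, by a schedule with $\min_is_i=0$ and $\max_is_i=\osc\dot\zeta$. We compute $\Phi$ up to a positive factor.

\emph{Scale.} Take $\zeta=t\xi/h$ on $[0,h]$. For later use, we allow $\osc\xi\leq\Lambda/4$. Each coefficient in Eq.~\eqref{eq:gauge} has integral at most $h\epsilon^{3/4}$. Thus,
\[
\Phi=\operatorname{diag}(e^{\xi})\bigl(I+O(\epsilon^{2/3})\bigr).
\]
On vectors of spread at most $\Lambda/2$, the total error is $Rh+O(\epsilon^{1/6})$.

\emph{Add.} Take $\zeta=\phi(t)(e_j-e_i)$, where $\phi$ rises linearly from $0$ to $H$ on $[0,h/2]$ and returns linearly to $0$ on $[h/2,h]$. The coefficient of $\tilde w_j$ in the equation for $\tilde w_i$ has integral
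\[
\epsilon\int_0^he^{2\phi}\,dt=\epsilon h\,\frac{e^{2H}-1}{2H}.
\]
For small $\epsilon$, this is below $1$ near $H=0$ and above $1$ at $H=\Lambda$. Choose $H\in(0,\Lambda)$ to make it $1$. Every other coefficient has integral at most $\epsilon\int e^\phi dt\leq\sqrt{\epsilon h}$, by the Cauchy--Schwarz inequality. Gronwall's inequality gives
\[
\Phi=I+e_ie_j^{\top}+O(\epsilon^{1/3}).
\]
Also, $\osc\dot\zeta=4H/h\leq4\Lambda/h$.

\emph{Copy.} Scale register $i$ by $\epsilon^{1/4}$, and then apply $\ins{add}(j\to i)$. The matrix $\Phi$ differs from the matrix of \ins{copy} by $O(\epsilon^{1/4})$. For both \ins{add} and \ins{copy}, every entry of the exact result is at least $\min_aw_a\geq\epsilon^{1/20}\max_aw_a$. So the relative error caused by $\Phi$ is $O(\epsilon^{1/5})$.

\emph{Idle.} Pay nothing. Equation \eqref{eq:gauge} now holds exactly with $\zeta=A\int y\,dt$, and $\osc\zeta\leq R\tau\leq\Lambda/20$. The coefficients have integrals $O(\Lambda\epsilon^{19/20})$. On vectors of spread at most $\Lambda/2$, the error is $o(1)$ at all times.

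\emph{Test.} Apply $\ins{scale}(\xi)$ with $\xi=(\Lambda/4)e_j$, then $\ins{idle}(\tau)$, and then $\ins{scale}(-\xi)$. During the middle step, each state has the form $\operatorname{diag}(e^\xi)w'$, where $w'$ has spread at most
\[
\Lambda/20+Rh+R\tau+o(1)\leq3\Lambda/20+o(1).
\]
The spreads are therefore below $\Lambda/2$, so the preceding estimates apply. Moreover, all but a share $O(\epsilon^{1/10})$ of each population use action $j$. Hence $\|Y-\tau e_j\|=O(\Lambda\epsilon^{1/10})=o(1)$, and the total error is $2Rh+o(1)$.

This proves (b), and (a) is read off from the constructions.

For (c), the exact matrix of the reset is $\one\one^{\top}$. Thus, $\Phi=\one\one^{\top}+O(\epsilon^{1/4})$, which sends all of $\Delta$ to within distance $o(1)$ of $\one$. The reset lasts less than $3nh$.

Finally, consider $\Gamma$-uncertain mutation. The linear equation then has off-diagonal coefficients $\mu^k_{ij}$ and additional diagonal terms $-\sum_{j\neq i}\mu^k_{ji}$. The latter contribute $O(\epsilon\Lambda)$ to the error. The coefficients that were negligible above change by a factor at most $\Gamma$ and remain negligible. The leading coefficient in \ins{add} and \ins{copy} lies in $[1/\Gamma,\Gamma]$, which adds at most $\log\Gamma$ to the distance. The leading matrix of the reset has entries in $[\Gamma^{-2},\Gamma^2]$. This proves the last assertion. \hfill$\Box$

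\section*{Appendix A-5 : Proof of Lemma 2}
A \emph{placement} is an injection $\iota:\{1,\ldots,q\}\to S$ that specifies where the $q$ values are stored. At least one register is always free. One copy moves a value to a free register, and three such moves exchange two values. So copies lead from any placement to any other.

Run $\ins{test}(j,\tau)$ once in every placement. The logarithm of the $p'$-th value increases by $\tau\sum_\iota a_{\iota(p')j}$, which by symmetry is independent of $p'$. Now let $i\neq i'$. Take one placement in the list with $\iota(p)=i'$ and with $i$ free, and change $\iota(p)$ to $i$. Relative to the others, the $p$-th value gains the factor $e^{\tau(a_{ij}-a_{i'j})}$. End by returning to the original placement.

Every linear function of $\theta(A)$ is a nonnegative combination of differences $a_{ij}-a_{i'j}$. The constant term of $\ell$ is supplied by \ins{scale}. The parameters $\tau$ and $\xi$ are proportional to $\ell$. \hfill$\Box$

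\section*{Appendix A-6 : Proof of Lemma 3}
We regard $F$ as a continuous map from the compact set $\Theta=\theta(\mathcal A)$ into $\mathbb{R}^r$. Mixing $F$ slightly with the uniform distribution, we may assume that its values are positive. By (H3), it suffices to approximate $F$ within distance $4\alpha$ for an arbitrary $\alpha>0$. Let $B$ be a closed $\rho$-ball in $\mathbb{R}^r_{>0}$ centered at $\one$ that contains all values of $F$.

\emph{A pull toward a given vector.} By Lemma 2, we can multiply $c_j$ by $e^\ell$, add it to $c_i$, and multiply it by $e^{-\ell}$. This applies the matrix $I+e^\ell e_ie_j^{\top}$ for $i\neq j$.

Given $z\in B$, let $M$ have zero diagonal and off-diagonal entries $z_i/z_j$. For $g=e^{\ell(\theta)}$, we can therefore apply
\[
\Bigl(\prod_{i\neq j}\bigl(I+gM_{ij}e_ie_j^{\top}/J\bigr)\Bigr)^J.
\]
As $J\to\infty$, this converges to $e^{gM}$ uniformly on $\Theta$. We have $M=r\Pi-I$ for the projection $\Pi c=r^{-1}(\sum_jc_j/z_j)z$. Hence $e^{gM}$ is a positive multiple of
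\[
\Psi(g,z)=e^{-rg}I+(1-e^{-rg})\Pi.
\]
The vector $\Psi(g,z)c$ is a positive combination of $c$ and $z$, so $\Psi(g,z)$ maps $B$ into itself. Uniformly for $c,z\in B$, this vector tends in distance to $c$ as $g\to0$, and to $z$ as $g\to\infty$.

\emph{The order of the pulls.} As in \cite{hs}, we work outward through small caps. Let $|\cdot|$ be the Euclidean norm, and let $K>0$ bound $|\theta|$ on $\Theta$. Choose $\delta\in(0,K)$ such that
\[
|\theta-\theta'|^2\leq8K\delta\ \Rightarrow\ \rho(F(\theta),F(\theta'))\leq\alpha.
\]
Take a $\delta$-net $\theta_1,\ldots,\theta_N$ in $\Theta$, in order of increasing norm. Put
\[
\ell_q(\theta)=\theta\cdot\theta_q-|\theta_q|^2+2K\delta.
\]
Starting from $\one$, apply $\Psi_q=\Psi(e^{L\ell_q},F(\theta_q))$ for $q=1,\ldots,N$, where $L$ is large.

Fix $\theta\in\Theta$, and choose $q$ with $|\theta-\theta_q|\leq\delta$. Then $\ell_q(\theta)\geq K\delta$. For large $L$, uniformly in $\theta$, the state after $\Psi_q$ is thus within $2\alpha$ of $F(\theta)$. Now let $p>q$. If $\ell_p(\theta)<-K\delta$, then for large $L$ the map $\Psi_p$ moves the state by at most $\alpha/N$. Otherwise,
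\begin{align*}
|\theta-\theta_p|^2&\leq|\theta|^2-|\theta_p|^2+6K\delta\\
&\leq|\theta|^2-|\theta_q|^2+6K\delta\leq8K\delta.
\end{align*}
Then $F(\theta_p)$ is within $\alpha$ of $F(\theta)$. By (H2), $\Psi_p$ preserves every ball about $F(\theta)$ of radius at least $\alpha$. The final state is therefore within $3\alpha$ of $F(\theta)$.

Finally, replace each $\Psi_q$ by a finite product as above, accurate to $\alpha/N$ uniformly on $B\times\Theta$. By (H1), this adds at most $\alpha$ to the error. \hfill$\Box$

\end{document}
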